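# A priori estimates for the spectral gaps in computable GMRES bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liesen's computable bounds on the GMRES residual norms are governed by the largest gaps in the spectra of two unitary matrices. We ask how small these gaps can be for a nonsingular matrix of condition number $\kappa$, assuming exact arithmetic and optimally scaled unitary factors. As $\kappa\to\infty$, the smallest gap is asymptotic to $6(2\pi/\kappa)^{1/3}$ for Hermitian positive definite matrices and to $3(2\pi/\kappa^2)^{1/3}$ for general Hermitian matrices. If the field of values lies in a sector of fixed half-angle $\theta<\pi/2$, its exact order is $\kappa^{-\pi/(3\pi-2\theta)}$. In the worst positive definite case, the gap bounds therefore need on the order of $\kappa^{2/3}$ steps to guarantee a fixed reduction. For arbitrary nonsingular matrices we bound both gaps from below in terms of worst-case GMRES, and we relate the two gaps to each other.

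**Key words.** GMRES method, convergence analysis, unitary Hessenberg matrices, spectral gap, field of values, condition number

**AMS Subject Classifications.** 65F10, 15A60, 42C05

## 1 Introduction

Let $r_0,r_1,\dots$ be the residuals of the GMRES algorithm [14] for a nonsingular linear system
$$Ax=b,\qquad A\in\mathbf C^{N\times N}. \tag{1.1}$$
Liesen [11] associated with $A$ and $r_0$ two unitary matrices $Q$ and $\hat Q$ and a triangular matrix $R$. If $\phi$ and $\hat\phi$ are the largest angular gaps in the spectra of $Q$ and $\hat Q$, his Theorem 5.8 states that
$$\frac{\|r_n\|}{\|r_0\|}\le\frac{4\kappa(R)}{\gamma^n-1},\qquad \frac{\|r_n\|}{\|r_0\|}\le\frac{4}{\hat\gamma^n-1},\qquad \gamma:=\frac1{\cos(\phi/4)},\quad\hat\gamma:=\frac1{\cos(\hat\phi/4)}. \tag{1.2}$$
The second bound guarantees a fixed reduction after a number of steps of order $\hat\phi^{-2}$.

To show the limitations of Starke's field of values bound [15], Liesen applies it to a Hermitian positive definite matrix of condition number $\kappa$. There it needs on the order of $\kappa$ steps, whereas the Chebyshev bound needs on the order of $\kappa^{1/2}$. It seems that (1.2) has never been put to the same test. Doing so requires the smallest possible gap over all initial residuals. In [11, Section 8], a priori estimates of the gaps are named as a goal, but useful ones based on $A$ alone are not expected to exist in general.

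We show that such estimates exist, and that the outcome of the test is $\kappa^{2/3}$. With the unitary factors scaled so that the gaps are largest, we prove the following.

1. If the field of values of $A$ lies in $\{z\ne0:|\arg z|\le\theta\}$ with $\theta<\pi/2$, then both gaps are at least $\frac13\cos\theta\;\kappa(A)^{-\pi/(3\pi-2\theta)}$. Normality is not required, and the exponent is optimal for every $\theta$ (Theorems 5.2 and 5.3).
2. For Hermitian matrices with $\kappa(A)\le\kappa$, the supremum of $2\pi/\hat\phi$ is $(\pi^2\kappa/54)^{1/3}+O(1)$ in the positive definite case and $(4\pi^2\kappa^2/27)^{1/3}+O(1)$ in general. The same holds for $\phi$ (Theorem 6.4).
3. For every nonsingular $A$, the gaps are bounded from below in terms of worst-case GMRES, and each gap is bounded from below in terms of the other one and $\kappa(R)$ (Theorems 4.2 and 4.3). No relation between the two rates was found in [11].

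Section 2 describes the gaps by a scalar recurrence, and Section 3 reviews earlier work. Sections 4, 5 and 6 treat general, sectorial and Hermitian matrices, respectively. Section 7 gives examples, and Section 8 concludes.

All arithmetic is exact. We write $\|\cdot\|$ for the Euclidean norm, $\kappa(M)$ for the condition number, $\Lambda(M)$ for the spectrum, $F(M)$ for the field of values, and $\nu(M)$ for the distance of $F(M)$ from the origin. Krylov spaces are denoted by $K_n(M,v)$. The set $\pi_n$ consists of the polynomials $p$ with $\deg p\le n$ and $p(0)=1$, and $x_+:=\max\{x,0\}$.

## 2 The mathematical properties of the gaps

**General assumptions.** The matrix $A$ is nonsingular and $d:=\dim K_N(A,r_0)\ge2$, so that $r_{d-1}\neq0=r_d$.

Let the columns of $W\in\mathbf C^{N\times d}$ be the Arnoldi vectors for $A$ and $Ar_0$. The matrices in (1.2) come from the QR- and RQ-decompositions
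$$H:=W^HAW=QR=\hat R\hat Q.$$
For $j=1,\dots,d-1$ we define $s_j$, $c_j$ and $t_j\ge0$ by
$$s_j:=\frac{\|r_j\|}{\|r_{j-1}\|}=\frac1{\cosh t_j},\qquad c_j:=(1-s_j^2)^{1/2}=\tanh t_j .$$
From $r_j\perp AK_j(A,r_0)$ we get
$$r_j^Hr_i=\|r_j\|^2\quad\text{and}\quad r_j^HAr_i=0,\qquad\text{for } i<j. \tag{2.1}$$
For $t\ge0$ and $0<\psi<\pi/2$ let $h_t(\psi):=\arctan(e^{-2t}\tan\psi)$. These maps form the flow of the differential equation $\psi'=-\sin2\psi$. Hence
$$h_{t+u}=h_t\circ h_u,\qquad t=\int_{h_t(\psi)}^{\psi}\frac{dx}{\sin2x},\qquad \psi-t\le h_t(\psi)\le\psi. \tag{2.2}$$

**Definition 2.1** *For $\omega>0$ let*
$$\psi_1:=\omega,\qquad\psi_{j+1}:=h_{t_j}(\psi_j)+\omega, \tag{2.3}$$
*as long as $j<d$ and $\psi_j<\pi/2$. We denote by $\Phi(A,r_0)$ the supremum of all $4\omega$ for which $\psi_1,\dots,\psi_d<\pi/2$.*

The $\psi_j$ are continuous and increasing in $\omega$, and $h_t(\psi)\to\pi/2$ as $\psi\to\pi/2$. For $\omega=\Phi(A,r_0)/4$ we therefore have $\psi_1,\dots,\psi_{d-1}<\pi/2=\psi_d$.

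The factors $Q$ and $\hat Q$ are unique only up to unitary diagonal scalings, and these change the gaps. Carpentieri determined the best scalings. The recurrence (2.3) is his formula (3.3) with all angles halved.

**Theorem 2.2** ([3, Section 2, Theorems 3.2 and 4.1, Corollary 4.2, Proposition 5.3]) *Let $U:=G_1\cdots G_{d-1}$, where $G_j$ acts on the coordinates $j,j+1$ as $\begin{bmatrix}c_j&-s_j\\ s_j&c_j\end{bmatrix}$.*

*(a) GMRES for $U$ and $e_1$ has the residual norms $\|r_n\|/\|r_0\|$. The gap of $\Lambda(U)$ containing $-1$ is a largest one. It is centered at $-1$ and has length $\Phi(A,r_0)$.*

*(b) The maximum of $\hat\phi$ over all scalings is $\Phi(A,r_0)$. The maximum of $\phi$ is $\Phi(A,Ar_0)$, and it is attained by the nonnegative Givens cosines used in [11].*

From now on the scalings are the optimal ones, so that
$$\hat\phi=\Phi(A,r_0),\qquad\phi=\Phi(A,Ar_0). \tag{2.4}$$
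In particular, an estimate of $\hat\phi$ that holds for all initial residuals also holds for $\phi$. An example for $\hat\phi$ becomes one for $\phi$ when $r_0$ is replaced by $A^{-1}r_0$. Our examples of small gaps remain valid under every scaling.

**Remark 2.3** In [11], $\hat R$ is given a positive diagonal. Let $V$ be the Arnoldi basis for $A$ and $r_0$. This choice then yields $\hat R=W^HAV$ and $\hat Q=V^HW$, so that $V^HAV=\hat Q\hat R$. Suppose that $A$ is Hermitian positive definite, or that $A$ and $r_0$ are real and $A+A^T$ is positive definite. Then the leading principal minors of $V^HAV$, and hence of $\hat Q$, are positive. This forces $\hat Q=U$, so the choice made in [11] is optimal in these cases (cf. [3, Theorem 5.5]).

**Lemma 2.4** *(a) If $k\ge0$ and $k+m\le d-1$, then*
$$\hat\phi\le\frac{2\pi+4(t_{k+1}+\dots+t_{k+m})}{m+1}.$$
*(b) A problem with the residual norms $\|r_{\lfloor n/m\rfloor}\|$, $n=0,1,\dots$, has the gap $\hat\phi/m$.*

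*Proof.* For $\omega=\hat\phi/4$, (2.2) gives $\pi/2\ge\psi_{k+m+1}\ge(m+1)\omega-(t_{k+1}+\dots+t_{k+m})$, which is (a). In (b), the numbers $t_j$ are moved to the indices $mj$, with zeros in between. Every $m$th angle then satisfies (2.3) with $m\omega$ in place of $\omega$. □

## 3 A review of results on the gaps

Greenbaum and Strakoš [8] showed that every GMRES convergence curve is produced by a unitary matrix. Building on this, Liesen proved
$$\frac{\|r_n\|}{\|r_0\|}\le\min_{p\in\pi_n}\max_{\lambda\in\Lambda(\hat Q)}|p(\lambda)|. \tag{3.1}$$
He also proved that a unitary matrix $M$ with largest gap $\varphi<2\pi$ satisfies
$$\min_{p\in\pi_n}\|p(M)\|\le\frac{4}{\cos(\varphi/4)^{-n}-1},\qquad n=1,2,\dots; \tag{3.2}$$
see [11, Theorem 5.3 and Lemmas 5.5, 5.7]. Duintjer Tebbens, Meurant, Sadok and Strakoš [5] described all unitary matrices that produce a given curve.

Knizhnerman [10] went in the converse direction and estimated the gap from below when the residuals decrease steadily, as they do if $0\notin F(A)$. His paper is the closest predecessor of the present one. The case $m=1$ of our Theorem 4.2 is an estimate of this kind, and we do not claim it as new. Combined with Starke's one-step factor $(1-\nu(A)\nu(A^{-1}))^{1/2}$, it gives
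$$\hat\phi\ge4\arcsin\big(\nu(A)\nu(A^{-1})\big)^{1/2}. \tag{3.3}$$
The right hand side is at most of order $\kappa(A)^{-1/2}$. Section 5 improves this order for every fixed sector of half-angle less than $\pi/2$.

Besides Theorem 2.2, Carpentieri [3] determined which final gaps are compatible with the first steps of a run. Criteria for gaps in terms of recurrence coefficients are known from the theory of orthogonal polynomials on the unit circle; see [12]. These results start from the numbers $c_j$ or from equivalent data. Our task is to find out which sequences $c_j$ a given class of matrices permits.

## 4 Estimates for general matrices

We begin with a converse of Lemma 2.4(a).

**Lemma 4.1** *Let $0<\beta<\pi/2$, and define $\tau>0$ by $\cosh\tau=1/\cos\beta$. Suppose that any $m$ consecutive numbers among $t_1,\dots,t_{d-1}$ have sum at least $\tau$. (For $m\ge d$ this is no condition.) Then $\hat\phi\ge4\beta/m$.*

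*Proof.* Let $\omega=\beta/m$. We show that $\psi_j\le\pi/4+\beta/2$ for all $j\le d$. Since $e^\tau=\tan(\pi/4+\beta/2)$, we have $h_\tau(\pi/4+\beta/2)=\pi/4-\beta/2$.

Suppose first that all $t_j$ are integer multiples of $\tau$. For $j\le m$ we have $\psi_j\le j\omega\le\beta$. For $j>m$ there is an $i$ with $j-m\le i<j$ and $t_i\ge\tau$. By induction,
$$\psi_j\le h_\tau(\psi_i)+(j-i)\omega\le\pi/4+\beta/2 .$$

In general, let $T_j:=t_1+\dots+t_j$ and
$$t_j^\xi:=\tau\big(\lfloor\xi+T_j/\tau\rfloor-\lfloor\xi+T_{j-1}/\tau\rfloor\big),\qquad0\le\xi<1.$$
Each sequence $t^\xi$ satisfies the hypothesis, and $\int_0^1t_j^\xi\,d\xi=t_j$. In the variable $x_j:=\log\tan\psi_j$, the recurrence (2.3) reads $x_{j+1}=f(x_j-2t_j)$, where
$$f(x):=\log(e^x+\tan\omega)-\log(1-e^x\tan\omega).$$
This function is increasing and convex on $x<\log\cot\omega$. By the first part, the solutions $x_j^\xi$ belonging to $t^\xi$ exist and are at most $\tau$. Induction and Jensen's inequality now show that $x_j$ exists and that $x_j\le\int_0^1x_j^\xi\,d\xi\le\tau$. □

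**Theorem 4.2** *If $0\le w\le1$ and $\|r_{k+m}\|\le w\|r_k\|$ for all $k\ge0$, then $\hat\phi\ge\frac4m\arccos w$. In particular, for every $m\ge1$,*
$$\min\{\phi,\hat\phi\}\ge\frac4m\arccos w_m(A),\qquad w_m(A):=\max_{\|v\|=1}\min_{p\in\pi_m}\|p(A)v\|.$$

*Proof.* We may assume $0<w<1$, since $w=1$ is trivial and $w=0$ follows by a limit. For $k+m\le d-1$,
$$\cosh(t_{k+1}+\dots+t_{k+m})\ge\prod_{j=k+1}^{k+m}\cosh t_j=\frac{\|r_k\|}{\|r_{k+m}\|}\ge\frac1w,$$
so Lemma 4.1 applies. The second assertion follows from $\|r_{k+m}\|\le\min_{p\in\pi_m}\|p(A)r_k\|$ and (2.4). □

Example 7.1 shows that this estimate cannot be improved for any $m$ and $0<w<1$. We now use it to relate the two rates in (1.2).

**Theorem 4.3** *(a) If $\gamma^m\ge4\kappa(R)+1$, then*
$$\hat\phi\ge\frac4m\arccos\frac{4\kappa(R)}{\gamma^m-1}.$$
*In particular,*
$$\frac{2\pi}{\hat\phi}\le\frac32\left\lceil\frac{\log(8\kappa(R)+1)}{\log\gamma}\right\rceil.$$
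*Both statements remain true with $(\hat\phi,\gamma)$ replaced by $(\phi,\hat\gamma)$.*

*(b) Fix $\gamma_0>1$. As $\kappa\to\infty$, the supremum of $2\pi/\hat\phi$ over all problems with $\gamma\ge\gamma_0$ and $\kappa(R)\le\kappa$ is $(1+o(1))\log\kappa/\log\gamma_0$.*

*Proof.* Let $\tilde r_n$ be the GMRES residuals for $A$ and $Ar_0$. Since $p(A)Ar_0=Ap(A)r_0$, and $H$ represents $A$ on $K_d(A,r_0)$,
$$\|H^{-1}\|^{-1}\|r_n\|\le\|\tilde r_n\|\le\|H\|\,\|r_n\|.$$
By Theorem 2.2(a), the norms $\|\tilde r_n\|$ are also produced by a unitary matrix with largest gap $\phi$. Applying (3.2) to its $k$th residual gives $\|\tilde r_{k+m}\|\le4\|\tilde r_k\|/(\gamma^m-1)$. As $\kappa(H)=\kappa(R)$, we obtain
$$\|r_{k+m}\|\le\frac{4\kappa(R)}{\gamma^m-1}\|r_k\|.$$
Theorem 4.2 yields the first inequality, and $\arccos\frac12=\frac\pi3$ yields the second. The argument is symmetric in $r_n$ and $\tilde r_n$.

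For the upper estimate in (b), take $m=\lceil\log(\kappa\log\kappa)/\log\gamma_0\rceil$. For the lower estimate, let $d=1+\lfloor\log(\kappa/2)/\log\gamma_0\rfloor$, let $U$ be the matrix of Theorem 2.2 with all $s_j=1/\gamma_0$, and put
$$A:=[Ue_1,\dots,Ue_{d-1},e_1],\qquad r_0:=e_d.$$
Then $Ar_0=e_1$ and $H=A=U[e_1,\dots,e_{d-1},U^He_1]$. The last column of the triangular factor is a unit vector whose last entry has modulus $\sigma:=\gamma_0^{1-d}$. The extreme eigenvalues of $H^HH$ are thus $1\pm(1-\sigma^2)^{1/2}$, and $\kappa(R)\le2/\sigma\le\kappa$.

The norms $\|\tilde r_n\|$ are those for $U$ and $e_1$, so $\gamma\ge\gamma_0$ by Theorem 4.2 with $m=1$. Finally, $r_0\perp AK_{d-1}(A,r_0)$. Hence all $t_j$ belonging to $r_0$ vanish, and $\hat\phi=2\pi/d$. □

## 5 Estimates for matrices with field of values in a sector

In this section
$$0\le\theta<\pi/2,\qquad\Sigma_\theta:=\{z\ne0:|\arg z|\le\theta\},\qquad\chi:=2\theta/\pi.$$
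Every matrix with $0\notin F(A)$ satisfies $F(A)\subset\Sigma_\theta$ for some such $\theta$ after multiplication by a scalar, which does not change the residuals.

The first lemma combines two classical facts. The logarithm maps a field of values in a sector into a strip (cf. Kato [9]), and triangular truncation has logarithmic norm (Gohberg and Krein [7]). For the latter we use the averaging argument explained in [2].

**Lemma 5.1** *If $\Gamma\in\mathbf C^{n\times n}$ is upper triangular and $F(\Gamma)\subset\Sigma_\theta$, then*
$$|y^H\Gamma y|\le(e^2n)^\chi\sum_{j}|\Gamma_{jj}|\,|y_j|^2\qquad\text{for all }y\in\mathbf C^n.$$

*Proof.* After a diagonal congruence we have $|\Gamma_{jj}|=1$, and it suffices to bound $\|\Gamma\|$. Write $\log\Gamma=X+iY$ with $X$ and $Y$ Hermitian. The matrix $M:=e^{i\theta}\Gamma$ satisfies $\operatorname{Im}M:=(M-M^H)/(2i)\ge0$. From $\log M=\int_0^\infty\big((1+s)^{-1}I-(M+sI)^{-1}\big)ds$ we get
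$$Y+\theta I=\operatorname{Im}\log M=\int_0^\infty(M+sI)^{-H}(\operatorname{Im}M)(M+sI)^{-1}ds\ge0.$$
Using $e^{-i\theta}\Gamma$ in the same way, we conclude that $\|Y\|\le\theta$.

The matrix $\log\Gamma$ is upper triangular with purely imaginary diagonal, so $X_{jk}=i\operatorname{sgn}(k-j)Y_{jk}$. With $D_s:=\operatorname{diag}(e^{is},\dots,e^{ins})$ this means
$$X=\frac1{2\pi}\int_{-\pi}^\pi g(s)D_s^HYD_s\,ds,\qquad g(s):=2\sum_{l=1}^{n-1}\sin ls+\sin ns=(1-\cos ns)\cot\frac s2 .$$
Since $g$ is odd, and nonnegative on $(0,\pi)$,
$$\|X\|\le\frac\theta\pi\int_0^\pi g(s)\,ds\le\frac{4\theta}\pi\sum_{l\le n,\ l\text{ odd}}\frac1l\le\chi(2+\log n).$$
The assertion follows from $\|e^{X+iY}\|\le e^{\|X\|}$. □

**Theorem 5.2** *If $F(A)\subset\Sigma_\theta$, then for every initial residual,*
$$\min\{\phi,\hat\phi\}\ \ge\ \frac13\left(\frac{\nu(A)}{\|A\|}\right)^{\pi/(3\pi-2\theta)}\ \ge\ \frac{\cos\theta}3\,\kappa(A)^{-\pi/(3\pi-2\theta)} .$$

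*Proof.* Let $\tau$ correspond to $\beta=1/3$ in Lemma 4.1. Then
$$e^2\cosh\tau\sinh^2\tau=e^2\tan^2\beta/\cos\beta<0.94.$$
Suppose that $t_{k+1}+\dots+t_{k+2n}<\tau$ for some $k\ge0$ and $n\ge1$ with $k+2n\le d-1$. We will bound $n$.

The $2n-1$ numbers $t_j+t_{j+1}$ with $k<j<k+2n$ have sum less than $2\tau$. Hence there is a set $\mathcal J$ of $n$ such indices with $t_j+t_{j+1}\le2\tau/n$. Put
$$u_j:=r_j/\|r_j\|,\qquad \Gamma:=(u_i^HAu_j)_{i,j\in\mathcal J}.$$
By (2.1), $\Gamma$ is upper triangular. Its diagonal entries are nonzero, so the $u_j$ are linearly independent and $F(\Gamma)\subset\Sigma_\theta$. Also by (2.1),
$$r_j^HAr_j=(r_j-r_{j+1})^HA(r_j-r_{j-1}).$$
The two differences have the norms $\|r_j\|\tanh t_{j+1}$ and $\|r_j\|\sinh t_j$. Therefore
$$|\Gamma_{jj}|\le\|A\|\sinh t_j\sinh t_{j+1}\le\|A\|\sinh^2\frac\tau n\le\frac{\|A\|\sinh^2\tau}{n^2}.$$
For $i<j$ in $\mathcal J$ we have $u_j^Hu_i=\|r_j\|/\|r_i\|\ge1/\cosh\tau$. We apply Lemma 5.1 to the vector of all ones. With $x:=\sum_{j\in\mathcal J}u_j$, this gives
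$$\frac{\nu(A)\,n^2}{\cosh\tau}\le\nu(A)\|x\|^2\le|x^HAx|\le(e^2n)^\chi\,\frac{\|A\|\sinh^2\tau}{n}.$$
Consequently $n^{3-\chi}<K:=\|A\|/\nu(A)$.

The hypothesis of Lemma 4.1 thus holds for $m=2\lceil K^{1/(3-\chi)}\rceil\le4K^{1/(3-\chi)}$. Together with (2.4), this proves the first inequality.

For the second, write $A=S^{1/2}(I+iY)S^{1/2}$, where $S$ is the Hermitian part of $A$ and $Y$ is Hermitian with $\|Y\|\le\tan\theta$. The Hermitian part of $A^{-1}$ is $S^{-1/2}(I+Y^2)^{-1}S^{-1/2}\ge\cos^2\theta\,S^{-1}$. Hence $\nu(A)\ge1/\|S^{-1}\|\ge\cos^2\theta/\|A^{-1}\|$. It remains to note that $1/(3-\chi)\le1/2$. □

**Theorem 5.3** *For every $\theta\in[0,\pi/2)$ there is a constant $C_\theta$ with the following property. For every $\kappa>1$ there exist real $A$ and $r_0$ such that*
$$F(A)\subset\Sigma_\theta,\qquad\kappa(A)\le\kappa,\qquad\hat\phi\le C_\theta\,\kappa^{-\pi/(3\pi-2\theta)}.$$

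*Proof.* By $C$ we denote constants that depend only on $\theta$. For $d\ge2$ let
$$r_j:=e_d+\frac1d\sum_{i=j+1}^{d-1}e_i\quad(0\le j\le d-1),\qquad X:=[r_0,\dots,r_{d-1}].$$
Let $\Gamma$ be the upper triangular Toeplitz matrix of order $d$ whose first row contains the Taylor coefficients of $f(z):=(1-z)^{-\chi}$. We put $A:=X^{-H}\Gamma X^{-1}$.

Since $r_i^HAr_j=0$ for $i>j$, the matrix $A$ maps $\operatorname{span}\{r_0,\dots,r_{n-1}\}$ onto
$$\{r_n,\dots,r_{d-1}\}^\perp=\operatorname{span}\{e_1,\dots,e_n\}.$$
By induction these two spaces are $K_n(A,r_0)$ and $AK_n(A,r_0)$. Thus the $r_j$ are the GMRES residuals. We have $t_j\le\sinh t_j=\|r_{j-1}-r_j\|/\|r_j\|\le1/d$, and Lemma 2.4(a) gives $\hat\phi\le(2\pi+4)/d$.

To estimate $\kappa(A)$, let $x=Xy\neq0$ and $\hat y(s):=\sum_{j=0}^{d-1}y_je^{ijs}$. As $\chi<1$, the function $f$ lies in the Hardy space $H^1$, and
$$x^HAx=\frac1{2\pi}\int_{-\pi}^\pi f(e^{-is})|\hat y(s)|^2ds .$$
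Since $|\arg f|\le\theta$, we get $F(A)\subset\Sigma_\theta$ and
$$\mathcal E\cos\theta\le|x^HAx|\le\mathcal E,\qquad\mathcal E:=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{is}|^{-\chi}|\hat y(s)|^2ds .$$
In terms of the partial sums $Y_k:=y_0+\dots+y_k$,
$$\|x\|^2=|Y_{d-1}|^2+\frac1{d^2}\sum_{k=0}^{d-2}|Y_k|^2,\qquad\hat y(s)=(1-e^{is})\sum_{k=0}^{d-2}Y_ke^{iks}+Y_{d-1}e^{i(d-1)s}.$$
Parseval's identity therefore gives $\mathcal E\le Cd^2\|x\|^2$. On the other hand, $|\sum_{j\le k}e^{ijs}|\le\min\{d,\pi/|s|\}$, so the Cauchy–Schwarz inequality gives
$$|Y_k|^2\le\frac{\mathcal E}{2\pi}\int_{-\pi}^\pi|s|^\chi\min\{d,\pi/|s|\}^2ds\le Cd^{1-\chi}\mathcal E.$$
Hence $\|x\|^2\le Cd^{1-\chi}\mathcal E$. The norm of $A$ is at most twice its numerical radius, and so $\kappa(A)\le\|A\|/\nu(A)\le Cd^{3-\chi}$.

We choose the largest $d$ with $Cd^{3-\chi}\le\kappa$. The bounded range of $\kappa$ in which this $d$ is less than $2$ is covered by $A=\operatorname{diag}(1,\kappa)$ and $\hat\phi\le2\pi$. □

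Early termination plays no role in these examples. Replace $A$ by the direct sum of $V^HAV$ and $\|A\|I$, add a small positive multiple of $\operatorname{tridiag}(1,2,1)$, and start from $e_1$. The field of values stays in $\Sigma_\theta$, and the termination step becomes as large as we like. The condition number and $t_1,\dots,t_{d-1}$ change arbitrarily little, so the estimate from Lemma 2.4(a) persists.

For fixed $\theta$, the second bound in (1.2) thus needs on the order of $\kappa^{2\pi/(3\pi-2\theta)}$ steps in the worst case. Starke's bound has the exponent $1$. For bounds based on conformal mapping of the field of values [1, 6], a corner of half-angle $\theta$ leads to the exponent $\pi/(2\pi-2\theta)$. The exponent of the gap bound is the harmonic mean of these two.

## 6 Sharp constants for Hermitian matrices

We use the abbreviation
$$L(x):=(\pi^2x/54)^{1/3}.$$
We first derive from the condition number a second recurrence, whose solution must stay below one. We then compare it with (2.3).

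### 6.1 A recurrence imposed by the condition number

In Sections 6.1 and 6.2, $A$ is Hermitian, $\|A\|=\|r_0\|=1$, and $0<\mu<1/\kappa(A)$. We treat two cases together:

- **(D)** $A$ is positive definite, $\rho:=1/2$ and $\varepsilon:=4\mu$.
- **(I)** $A$ may be indefinite, $\rho:=1$ and $\varepsilon:=\mu^2/2$.

Let $T:=V^HAV$ be the real tridiagonal Lanczos matrix, with indices $0,\dots,d-1$ and off-diagonal entries $a_0,\dots,a_{d-2}>0$. Then $\|T\|\le1$ and $\mu\|T^{-1}\|<1$.

Let $p$ be the vector with $p_0=1$ for which all entries of $Tp$ except the last vanish. No two consecutive entries of $p$ are zero. Put $p^{(j)}:=(p_0,\dots,p_j,0,\dots,0)^T$ and $S_j:=\|p^{(j)}\|^2$. The vector $p^{(j)}$ is orthogonal to $Te_0,\dots,Te_{j-1}$, so $r_j=Vp^{(j)}/S_j$. Consequently
$$s_j^2=S_{j-1}/S_j,\qquad c_j^2=p_j^2/S_j . \tag{6.1}$$
We set $s_0:=0$. By the definition of $p$,
$$Tp^{(j)}=a_j(p_je_{j+1}-p_{j+1}e_j),\qquad j\le d-2. \tag{6.2}$$

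The off-diagonal part of $T$ is $T_0=(T-DTD)/2$, where $D=\operatorname{diag}((-1)^j)$. In both cases $\|T_0\|\le\rho$. The Cholesky pivots $g_0,\dots,g_{d-1}\in[0,1]$ of the unreduced positive semidefinite matrix $I-T_0/\rho$ satisfy
$$a_j^2=\rho^2g_j(1-g_{j+1}). \tag{6.3}$$
This is the usual chain sequence parametrization [4]. We define
$$P_j:=g_j^{1/2}|p_j|+(1-g_{j+1})^{1/2}|p_{j+1}|>0,\qquad\Delta_j:=\frac{2\varepsilon s_j^4S_j}{P_j^2},\qquad M_j(y):=\frac{s_j^2y}{1-c_j^2y}.$$
For $j\geq1$, the map $M_j$ multiplies $y/(1-y)$ by $s_j^2$, and $M_j'\ge s_j^2$ on $[0,1)$.

**Lemma 6.1** *There are $y_0,\dots,y_{d-1}\in[0,1)$ such that*
$$y_j+\Delta_j<1\quad\text{and}\quad y_{j+1}\ge M_{j+1}(y_j+\Delta_j),\qquad j=0,\dots,d-2.$$

*Proof.* In each case we construct numbers $v_j>0$ and $\varrho_j\ge0$ with
$$v_0\ge\mu,\qquad\varrho_jv_j<1,\qquad v_{j+1}\ge\frac{v_j}{1-\varrho_jv_j}+\mu p_{j+1}^2. \tag{6.4}$$
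Given these, $v_j\ge\mu S_j$, so $z_j:=1-\mu S_j/v_j$ lies in $[0,1)$. By (6.1) and the identity $1/(1-M_j(y))=s_j^2/(1-y)+c_j^2$, the last two relations in (6.4) become
$$z_j+\mu S_j\varrho_j<1,\qquad z_{j+1}\ge M_{j+1}(z_j+\mu S_j\varrho_j). \tag{6.5}$$

*Case (D).* By (2.1), the vectors $p^{(j)}$ are $T$-orthogonal. With $\varrho_j:=1/(p^{(j)T}Tp^{(j)})$ we thus have
$$E_j:=\sum_{i<j}\varrho_i\,p^{(i)}p^{(i)T}\le T^{-1},$$
so $I-\mu E_j$ is positive definite. Let $v_j:=\mu\,p^{(j)T}(I-\mu E_j)^{-1}p^{(j)}$. The definiteness of $I-\mu E_{j+1}$ gives $\varrho_jv_j<1$, and the Sherman–Morrison formula gives the last relation in (6.4) with equality.

By (6.2) and (6.3), $1/\varrho_j=a_j|p_jp_{j+1}|\le P_j^2/8$ for $j\le d-2$. Hence $\mu S_j\varrho_j\ge\Delta_j$, and we can take $y_j:=z_j$.

*Case (I).* Let $q:=T^{-1}e_0$. The entries $0,\dots,j$ of column $j$ of $T^{-1}$ satisfy the same homogeneous equations as $p_0,\dots,p_j$. Thus $(T^{-1})_{ij}=p_iq_j$ for $i\le j$. Now let $E_j$ be $T^{-1}$ with all rows and columns of index greater than $j$ set to zero. Both matrices $I\mp\mu E_j$ are positive definite, and we put
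$$v_j^\pm:=\mu\,p^{(j)T}(I\mp\mu E_j)^{-1}p^{(j)},\qquad v_j:=(v_j^+v_j^-)^{1/2},\qquad\varrho_j:=\mu q_{j+1}^2 .$$
(Solutions for two opposite spectral parameters are also combined, in a different way, in the comparison theorem of [13].)

Clearly $v_0\ge\mu$. Let $\delta:=\mu p_{j+1}q_{j+1}$. This is a diagonal entry of $\mu T^{-1}$, so $|\delta|<1$. Block elimination gives
$$v_{j+1}^\pm=v_j^\pm+\frac{\mu(p_{j+1}\pm q_{j+1}v_j^\pm)^2}{1\mp\delta-\varrho_jv_j^\pm}=\frac{(1\pm\delta)v_j^\pm+\mu p_{j+1}^2}{1\mp\delta-\varrho_jv_j^\pm},$$
where the denominators are positive Schur complements.

The geometric mean is superadditive. The geometric mean of the two numerators is therefore at least $(1-\delta^2)^{1/2}v_j+\mu p_{j+1}^2$, and that of the two denominators is at most $(1-\delta^2)^{1/2}-\varrho_jv_j$. It follows that $\varrho_jv_j<1$ and $v_{j+1}\ge(v_j+\mu p_{j+1}^2)/(1-\varrho_jv_j)$. This implies (6.4).

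Multiplying (6.2) by $q^T$ gives $a_j(p_jq_{j+1}-p_{j+1}q_j)=1$. By (6.3),
$$1\le P_j^2\big(g_jq_j^2+(1-g_{j+1})q_{j+1}^2\big).$$
Put $y_j:=z_j-\mu^2s_j^4S_jg_jq_j^2$, so that $y_0=z_0$. Then
$$y_j+\Delta_j\le y':=z_j+\mu^2S_j(1-g_{j+1})q_{j+1}^2<1.$$
Finally, (6.5) and $M_{j+1}'\ge s_{j+1}^2$ yield
$$z_{j+1}\ge M_{j+1}(y')+\mu^2s_{j+1}^2S_jg_{j+1}q_{j+1}^2 .$$
Since $S_j=s_{j+1}^2S_{j+1}$, this says that $y_{j+1}\ge M_{j+1}(y')\ge0$. □

### 6.2 Comparison of the two recurrences

**Lemma 6.2** *In both cases, $2\pi/\hat\phi\le L(4/\varepsilon)+40$.*

*Proof.* Let $\omega:=\hat\phi/4$ and $\ell:=2\pi/\hat\phi=\pi/(2\omega)$. We may assume $\ell>40$.

*Step 1: a lower bound on $\Delta_j$.* For $1\le j\le d-1$ put
$$u_j:=\log(1+c_j)=t_j+\log s_j,\qquad\vartheta_j:=\frac{1+2g_j}4\in\Big[\frac14,\frac34\Big].$$
For $1\le j\le d-2$ put $\beta_j:=\vartheta_ju_j+(1-\vartheta_{j+1})u_{j+1}>0$.

Fix such a $j$, and let $c:=\max\{c_j,c_{j+1}\}$, $s:=(1-c^2)^{1/2}$ and $u:=\log(1+c)\le4\beta_j$. We have $g_j^{1/2}\le\sqrt2\,\vartheta_j$ and $(1-g_{j+1})^{1/2}\le\sqrt2\,(1-\vartheta_{j+1})$. Moreover, $x/\log(1+x)$ is increasing. Thus (6.1) gives
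$$\frac{P_j}{(2S_j)^{1/2}}\le\vartheta_jc_j+(1-\vartheta_{j+1})\frac{c_{j+1}}{s_{j+1}}\le\frac{c\,\beta_j}{s\,u}.$$
If $u\le1/2$, then $u/c\ge1-u/2$ and $c\le1.3u$, so that $s^3\ge1-\frac32c^2\ge1-\frac32u$. Hence $s^3u/c\ge1-2u$, which is trivially true for $u>1/2$ as well. We conclude that
$$\Delta_j\ge\varepsilon\Big(\frac{s^3u}{c\,\beta_j}\Big)^2\ge\varepsilon\Big(\frac1{\beta_j}-8\Big)_+^2 . \tag{6.6}$$

*Step 2: a comparison function.* Let $\sigma(x):=\sin2x$ and
$$\mathcal I:=\int_0^{\pi/2}(\sigma(x)-10\omega)_+^2\,dx,\qquad B(\psi):=\frac1{\mathcal I}\int_0^\psi(\sigma(x)-10\omega)_+^2\,dx .$$
Since $(\sigma-10\omega)_+^2\ge\sigma^2-20\omega\sigma$,
$$\mathcal I\ge\frac\pi4-20\omega=\frac\omega2(\ell-40)>0. \tag{6.7}$$
The function $B$ vanishes on $[0,\omega]$ and equals one on $[\pi/2-\omega,\pi/2]$.

On $(0,\pi/4]$ the quotient $B'/\sigma$ is nondecreasing. There we have
$$B(\psi)\le\frac{B'(\psi)}{\sigma(\psi)}\sin^2\psi\le\frac12\sigma(\psi)B'(\psi).$$
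By the symmetry $B(\pi/2-\psi)=1-B(\psi)$, it follows that $\sigma B'\ge2B(1-B)$ everywhere. Along the flow $h_t$, the quotient $B/(1-B)$ therefore decays at least like $e^{-2t}$. Taking $t=-\log s_j$, we obtain
$$B\big(h_{-\log s_j}(\zeta)\big)\le M_j(B(\zeta)),\qquad\text{whenever }B(\zeta)<1. \tag{6.8}$$

*Step 3: the comparison.* Suppose, for a contradiction, that $\varepsilon\mathcal I\ge4\omega^3/27$. We split the map $h_{t_j}$ in (2.3) into three parts:
$$\zeta_j:=h_{(1-\vartheta_j)u_j}(\psi_j),\qquad\xi_j:=h_{-\log s_j}(\zeta_j),\qquad\eta_j:=h_{\vartheta_ju_j}(\xi_j)=\psi_{j+1}-\omega .$$
We claim that
$$B(\zeta_{j+1})\le B(\xi_j)+\Delta_j,\qquad1\le j\le d-2. \tag{6.9}$$
This is clear if $\zeta_{j+1}\le\xi_j$. Otherwise $\eta_j\le\xi_j<\zeta_{j+1}\le\eta_j+\omega$. Let $\lambda:=\omega-(\zeta_{j+1}-\xi_j)$ be the total length of the intervals $[\eta_j,\xi_j]$ and $[\zeta_{j+1},\eta_j+\omega]$. By (2.2), the integral of $1/\sigma$ over these two intervals is $\beta_j$. Hence $\sigma\le\lambda/\beta_j$ at one of their points. Since $|\sigma'|\le2$ and $\lambda\le\omega$,
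$$\sigma(x)-10\omega\le\lambda\Big(\frac1{\beta_j}-8\Big)\qquad\text{for }x\in[\eta_j,\eta_j+\omega].$$
Using $(\omega-\lambda)\lambda^2\le4\omega^3/27$ and (6.6), we get
$$B(\zeta_{j+1})-B(\xi_j)\le\frac{(\omega-\lambda)\lambda^2}{\mathcal I}\Big(\frac1{\beta_j}-8\Big)_+^2\le\Delta_j ,$$
which is (6.9).

Now $\xi_1\le\omega$, so $B(\xi_1)=0\le y_1$. If $B(\xi_j)\le y_j$, then $B(\zeta_{j+1})\le y_j+\Delta_j<1$ by (6.9). By (6.8) and Lemma 6.1, it follows that $B(\xi_{j+1})\le y_{j+1}$. We arrive at $B(\xi_{d-1})<1$. But $\xi_{d-1}\ge\eta_{d-1}=\pi/2-\omega$, so $B(\xi_{d-1})=1$, a contradiction.

Therefore $\varepsilon\mathcal I<4\omega^3/27$. By (6.7),
$$\frac4\varepsilon>\frac{27\,\mathcal I}{\omega^3}\ge\frac{54}{\pi^2}\,\ell^2(\ell-40)\ge\frac{54}{\pi^2}(\ell-40)^3 ,$$
which is the assertion. □

### 6.3 Nearly extremal matrices

**Lemma 6.3** *Let $c_1,\dots,c_{d-1}\in(0,1)$ and $c_0=c_d=1$. There is a real, positive definite, unreduced tridiagonal matrix $T$ such that GMRES for $T$ and $e_0$ has the cosines $c_1,\dots,c_{d-1}$, and*
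$$\|T\|\le1,\qquad\|T^{-1}\|\le4\sum_{j=0}^dc_j^{-2}.$$

*Proof.* For $j\le d-1$ put $S_j:=\prod_{i=1}^j(1-c_i^2)^{-1}$ and $p_j:=c_jS_j^{1/2}$. With the conventions $1/p_d:=0$ and $x_d:=0$, define the symmetric matrix $T$ by
$$x^TTx:=\sum_{j=0}^{d-1}\frac1{\varrho_j}\Big(\frac{x_j}{p_j}-\frac{x_{j+1}}{p_{j+1}}\Big)^2,\qquad\varrho_j:=\frac2{p_j^2}+\frac2{p_{j+1}^2}.$$
By the Cauchy–Schwarz inequality, the $j$th term is at most $(x_j^2+x_{j+1}^2)/2$. Hence $\|T\|\le1$. Only the last entry of $Tp$ is nonzero, so the cosines are given by (6.1); the signs of the off-diagonal entries do not matter for this. Finally, $p^{(i)T}Tp^{(j)}=\delta_{ij}/\varrho_j$, and so
$$\operatorname{trace}T^{-1}=\sum_{j=0}^{d-1}\varrho_jS_j\le\sum_{j=0}^{d-1}\big(2c_j^{-2}+2c_{j+1}^{-2}\big).\qquad\square$$

We can now state our result for Hermitian matrices.

**Theorem 6.4** *(a) If $A$ is Hermitian positive definite and $\kappa(A)\le\kappa$, then for every initial residual,*
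$$\frac{2\pi}{\min\{\phi,\hat\phi\}}\le L(\kappa)+40 .$$
*For every $\kappa\ge26$ there is such a problem with $2\pi/\hat\phi>L(\kappa)-2/3$.*

*(b) If $A$ is Hermitian and $\kappa(A)\le\kappa$, then for every initial residual,*
$$\frac{2\pi}{\min\{\phi,\hat\phi\}}\le2L(\kappa^2)+40 .$$
*For every $\kappa\ge6$ there is such a problem with $2\pi/\hat\phi>2L(\kappa^2)-4/3$.*

*As $\kappa\to\infty$, the infimum of either gap is thus asymptotic to $6(2\pi/\kappa)^{1/3}$ in case (a), and to $3(2\pi/\kappa^2)^{1/3}$ in case (b).*

*Proof.* Let $\mu\to1/\kappa(A)$ in Lemma 6.2. Then $4/\varepsilon$ tends to $\kappa(A)$ in case (D) and to $8\kappa(A)^2$ in case (I). Together with (2.4), this proves both upper estimates.

For the example in (a), let $d:=\lfloor3L(\kappa)\rfloor-3\ge2$ and
$$\alpha:=\frac\pi{d+2},\qquad c_j:=\frac{\sin\alpha}{\sin((j+1)\alpha)},\quad j=0,\dots,d. \tag{6.10}$$
For $1\le j\le d-1$,
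$$e^{-2t_j}=\frac{1-c_j}{1+c_j}=\frac{\tan(j\alpha/2)}{\tan((j+2)\alpha/2)}.$$
For $\omega=3\alpha/2$, the solution of (2.3) is therefore $\psi_j=(j+2)\alpha/2$, and $\psi_d=\pi/2$. Thus $\hat\phi=6\alpha$ and $2\pi/\hat\phi=(d+2)/3>L(\kappa)-2/3$. Since $\sin\alpha\ge\pi/(d+3)$, the matrix $T$ of Lemma 6.3 satisfies
$$\kappa(T)\le4\sum_{j=0}^dc_j^{-2}=\frac{2(d+2)}{\sin^2\alpha}<\frac{2(d+3)^3}{\pi^2}\le\kappa. \tag{6.11}$$

For (b), take this matrix $T$ with $\kappa^2$ in place of $\kappa$, and put
$$A:=\begin{bmatrix}0&T^{1/2}\\ T^{1/2}&0\end{bmatrix},\qquad r_0:=\begin{bmatrix}e_0\\0\end{bmatrix}.$$
Then $\kappa(A)\le\kappa$. Even and odd powers of $A$ map $r_0$ into different blocks, so each residual norm for $T$ and $e_0$ occurs twice. Lemma 2.4(b) completes the proof. □

Theorem 6.4(a) gives the outcome of the test described in the introduction. For Hermitian positive definite matrices and $\kappa\to\infty$, the worst-case convergence factors are, to leading order, as follows.

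| bound | convergence factor |
|---|---|
| Starke [15] | $1-\frac12\kappa^{-1}$ |
| Liesen, (1.2) | $1-\frac98(2\pi)^{2/3}\kappa^{-2/3}$ |
| Chebyshev | $1-2\kappa^{-1/2}$ |

## 7 Examples

All three examples are analytic.

**Example 7.1 (Sharpness of Theorem 4.2)**

Let $0<w<1$ and $J:=I-wZ$, where $Z$ is the nilpotent lower shift of order $d$. For $r_0=e_1$ and $n<d$, the residual $r_n$ is the projection of $e_1$ on $(1,w^{-1},\dots,w^{-n},0,\dots,0)^T$. Hence $\|r_n\|\ge w^n(1-w^2)^{1/2}$. Taking $n=d-1$ in (1.2) shows that $\limsup_{d\to\infty}\hat\phi\le4\arccos w$.

Now define $A$ on $m$ blocks by $A(x_1,\dots,x_m):=(Jx_m,x_1,\dots,x_{m-1})$, and start from $(e_1,0,\dots,0)$. Then $w_m(A)\le\|I-A^m\|=w$, and each residual norm for $J$ occurs $m$ times. By Lemma 2.4(b) and Theorem 4.2, the gap tends to $\frac4m\arccos w$ as $d\to\infty$.

**Example 7.2 (A model problem)**

The order $\kappa^{-1/3}$ also occurs for a familiar matrix. Let $\delta>0$ be small and $m:=\lfloor\delta^{-1/3}\rfloor$. Let $A$ be the circulant of even order $N>4m$ with first row $(2+\delta,-1,0,\dots,0,-1)$, so that $\kappa(A)=1+4/\delta$. Let $r_0$ be $e_1$ plus the positive constant vector for which $\|r_0\|^2=2$.

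We use the variable $x=1+(\delta-\lambda)/2$, where $\lambda$ is the eigenvalue parameter. On polynomials of degree less than $N$, the spectral measure of $r_0$ then agrees with the arcsine distribution on $[-1,1]$ plus a unit mass at $1$. Let $C_j$ denote the Chebyshev polynomials. For $1\le j\le2m$, the $j$th orthogonal polynomial is
$$C_j-\frac1{2j}\,(1+2C_1+\dots+2C_{j-1}).$$
Indeed, against a polynomial $f$ of lower degree, the two parts of the measure contribute $-f(1)/(2j)$ and $f(1)/(2j)$.

With respect to the normalized measure, this polynomial has norm at least $1/2$. The point $\lambda=0$ corresponds to $x=\cosh\eta$ with $\eta^2\le\delta$. There the value of the polynomial lies between $0$ and $\cosh j\eta-1+1/(2j)$. The numbers $p_j$ in (6.1) are the values of the orthonormal polynomials at $\lambda=0$, so
$$c_j\le|p_j|\le2(\cosh j\eta-1)+1/j=O(\delta^{1/3}),\qquad m<j\le2m .$$
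By Lemma 2.4(a) and Theorem 5.2, $\hat\phi$ has the exact order $\kappa(A)^{-1/3}$ as $\delta\to0$, uniformly in $N$.

**Example 7.3 (Using the whole spectrum of $\hat Q$)**

One might hope that (3.1), which does not enclose $\Lambda(\hat Q)$ in an arc, recovers the Chebyshev rate. For the scaling of Remark 2.3 it does not.

Let $\kappa\ge26$, and apply Lemma 6.3 to the cosines $(1-\lambda)c_j+\lambda$, where $0\le\lambda<1$ and the $c_j$ are given by (6.10). After a change of signs we obtain matrices $T_\lambda$ with positive off-diagonal entries. By (6.11), their spectra lie in a common interval $[1/\kappa',1]$ with $\kappa'<\kappa$.

By Remark 2.3, the Q-factor of $T_\lambda$ is the corresponding matrix $U_\lambda$ of Theorem 2.2. It tends to $I$ as $\lambda\to1$. The endpoints of its gap at $-1$ therefore sweep out the arc $\Omega:=\{e^{ix}:|x|\le\pi-3\alpha\}$, apart from the point $1$.

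We form the direct sum of finitely many $T_\lambda$, join the blocks by small positive off-diagonal entries, and start from the first unit vector. The resulting matrix $A$ is positive definite with $\kappa(A)\le\kappa$. By the continuity of the QR-decomposition, $\Lambda(\hat Q)$ can be made to come arbitrarily close to every point of $\Omega$.

For each $n$, the supremum of the right hand side of (3.1) over these problems is thus at least
$$\min_{p\in\pi_n}\max_{z\in\Omega}|p(z)|\ge\cos^n(3\alpha/2).$$
The last inequality is the Bernstein–Walsh lemma [16], applied with the conformal map of [11, Remark 5.6]. Since $6\alpha$ is the gap of the example in Theorem 6.4(a), the bounds (3.1) and (1.2) have the same worst-case convergence factor to leading order.

## 8 Conclusions

The gaps in Liesen's bounds depend on the initial residual, but with optimal scaling they admit sharp lower estimates in terms of the matrix alone. For a field of values in a fixed sector we have found the exact order of the smallest gap. For Hermitian matrices we have found its reciprocal up to an additive constant, which we have not tried to optimize. In the positive definite case, the worst-case rate of the gap bounds lies strictly between the rates of Starke's bound and the Chebyshev bound.

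We have not determined the asymptotic constant for sectors with $\theta>0$. The lower estimates of $\hat\phi$ also depend on the optimal scaling. Outside the cases of Remark 2.3, we make no such claim for the RQ-decomposition with positive diagonal.
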